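# A short self-contained proof of support recovery by OMP and Thresholding under dictionary mismatch

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a simpler proof of the theorem of Pali, Ruetz and Schnass on OMP and Thresholding with a perturbed dictionary. Both recovery statements are read off from one identity. The random submatrix theorem behind the original proof is replaced by a direct argument that needs neither decoupling nor Poissonisation. The hypotheses are unchanged, and the failure probability for OMP drops from $220K^{1-n}$ to $6K^{1-n}$.**

***Index Terms*—Orthogonal Matching Pursuit; Thresholding; dictionary mismatch; average case analysis; random subdictionaries**

## I. Introduction

Sparse approximation asks us to write a signal $y\in\mathbb R^d$ as $y\approx\Phi x$, where the dictionary $\Phi$ has $K$ unit norm columns, called atoms, and $x$ has only $S$ non-zero entries. In dictionary learning, the support of $x$ has to be found using an estimate $\Psi=(\psi_1,\dots,\psi_K)$ in place of $\Phi$.

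Two standard algorithms for this task are $\ell$-Thresholding and Orthogonal Matching Pursuit (OMP) [1]. The first keeps $\ell$ indices with the largest values of $|\langle\psi_k,y\rangle|$. The second starts from $J=\emptyset$ and repeatedly adds to $J$ an index maximising $|\langle\psi_k,r_J\rangle|$. Here the residual $r_J$ is $y$ minus its orthogonal projection onto the span of $(\psi_j)_{j\in J}$.

For $\Psi=\Phi$, average case guarantees were obtained in [2] for Thresholding and in [3], [4] for OMP. Pali, Ruetz and Schnass [5] treated $\Psi\ne\Phi$. The hard step in their theorem is that a random subdictionary is well conditioned, which they quote from Chrétien and Darses [6], who sharpened a result of Tropp [7]. The proof in [6] passes to independent selectors (Poissonisation), decouples rows from columns, and applies the matrix Chernoff inequality three times. The extension in [4] takes the same route. The recent one in [8] uses martingales, but only after decoupling.

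**Contribution:** We prove the full theorem of [5], including the conditioning step, from first principles. The idea is to draw the support one atom at a time and look only at the upper triangle of the Gram matrix. Each new column of this triangle is linear in the new atom, so there is nothing to decouple, and one exponential moment estimate suffices.

## II. Notation and setting

We write $\|\cdot\|$ for the operator norm, $\mathbb I$ for an identity matrix and $\preceq$ for the semidefinite order. A set in a subscript selects columns of a matrix or entries of a vector, and $c_{\ge i}=(c_i,\dots,c_K)$. For dictionaries $\Phi,\Psi\in\mathbb R^{d\times K}$ with $K\ge2$, put
$$Z=\Phi-\Psi,\qquad H=\Psi^\top\Psi-\mathbb I,\qquad \delta(\Psi_I)=\|\Psi_I^\top\Psi_I-\mathbb I\|.$$
The coherence $\mu$ and the perturbation parameter $\nu$ are the largest absolute entries of $H$ and $\Psi^\top Z$, respectively. We fix $n>0$ and abbreviate $\lambda=n\log K$, so that $Ke^{-\lambda}=K^{1-n}$.

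**Definition 1** (Signal model of [5])**.** *Fix $c_1\ge\dots\ge c_S\ge0$ and set $c_i=0$ for $i>S$. Let $I$ be a uniformly random $S$-element subset of $\{1,\dots,K\}$, let $p$ be a permutation with $p(I)=\{1,\dots,S\}$, and let $\sigma$ be a Rademacher sequence independent of $(I,p)$. The signal is*
$$y=\Phi x+\eta,\qquad x_k=\sigma_kc_{p(k)},$$
*where the noise obeys $\mathbb E e^{t\langle v,\eta\rangle}\le e^{t^2\rho^2/2}$ for all unit vectors $v$ and all real $t$.*

We use two classical facts. The first is the sub-Gaussian tail bound: if $\mathbb Ee^{tY}\le e^{t^2s^2/2}$ for all $t$, then Markov's inequality gives $\mathbb P(|Y|>s\sqrt{2\lambda})\le2e^{-\lambda}$. Thus, for a fixed $K\times K$ matrix $B$ with entries in $[-b,b]$, each of the bounds
$$\|\Psi^\top\eta\|_\infty\le\rho\sqrt{2\lambda},\qquad \|Bx\|_\infty\le b\|c\|_2\sqrt{2\lambda}\tag{1}$$
fails with probability at most $2K^{1-n}$. For the second, which is Hoeffding's inequality, condition on $(I,p)$ and use $\cosh t\le e^{t^2/2}$.

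The second fact is the Golden–Thompson inequality [9], [10]: for symmetric matrices $A,B$,
$$\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B).\tag{2}$$
We only need an elementary special case, which is proved in Remark 1.

## III. Main results

The following is [5, Theorem 1], with the constant $220$ improved to $6$. Both algorithms may break ties arbitrarily.

**Theorem 1.** *Let $y$ be as in Definition 1, let $\gamma\in(0,1)$, and let $\ell\le S$ with $c_\ell>0$.*

**OMP:** *Suppose that*
$$\mu\le\frac1{4\lambda},\qquad\|\Psi\|^2\le\frac{K}{16e^2\lambda S},\tag{3}$$
*and*
$$\frac{1-\gamma}2>\mu\left(\max_{i\le\ell}\frac{\|c_{\ge i}\|_1}{c_i}+\sqrt\ell\,\max_{i\le\ell}\frac{\|c_{\ge i}\|_2}{c_i}\right)+(1+2\ell\mu)\sqrt{2\lambda}\,\frac{\nu\|c\|_2+\rho}{c_\ell}.\tag{4}$$
*Then with probability at least $1-6K^{1-n}$, the first $\ell$ steps of OMP with $\Psi$ select distinct indices $k\in I$, all with $|x_k|\ge\gamma c_\ell$.*

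**Thresholding:** *Suppose that*
$$\frac{1-\gamma}2\ge\frac{(\mu+\nu)\|c\|_2+\rho}{c_\ell}\sqrt{2\lambda}.\tag{5}$$
*Then with probability at least $1-4K^{1-n}$, all $\ell$ indices $k$ selected by $\ell$-Thresholding with $\Psi$ lie in $I$ and satisfy $|x_k|\ge\gamma c_\ell$.*

The randomness of the support enters only through the following lemma, which we prove after the theorem.

**Lemma 1.** *If (3) holds, then $\mathbb P(\delta(\Psi_I)>1/2)\le2K^{1-n}$.*

*Proof of Theorem 1.* For $J\subseteq I$ write $r_J=y-\Psi\hat x$ with $\hat x$ supported on $J$. The coefficient error $w=x-\hat x$ is supported on $I$ and agrees with $x$ outside $J$. With $\xi=\Psi^\top Zx+\Psi^\top\eta$ we have
$$\Psi^\top r_J=w+Hw+\xi.\tag{6}$$

*Thresholding.* Take $J=\emptyset$, so that $w=x$. By (1) with $B=H+\Psi^\top Z$ and by (5), outside an event of probability at most $4K^{1-n}$,
$$\|\Psi^\top y-x\|_\infty\le\tfrac{1-\gamma}2c_\ell .$$
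Hence $|\langle\psi_k,y\rangle|$ is at least $\frac{1+\gamma}2c_\ell$ for the $\ell$ indices with $p(k)\le\ell$, and is strictly below this value whenever $|x_k|<\gamma c_\ell$. No index of the latter kind is selected.

*OMP.* By Lemma 1 and (1) with $B=\Psi^\top Z$, outside an event of probability at most $6K^{1-n}$,
$$\delta(\Psi_I)\le\tfrac12\qquad\text{and}\qquad\|\xi\|_\infty\le\theta:=(\nu\|c\|_2+\rho)\sqrt{2\lambda}.$$
Assume inductively that OMP has selected $J\subseteq I$ with $|J|<\ell$. Let $L=I\setminus J$ and $i=\min p(L)$. Then $i\le\ell$, $\|x_L\|_\infty=c_i$, and $\|x_L\|_q\le\|c_{\ge i}\|_q$ for $q=1,2$.

The left side of (6) vanishes on $J$, so
$$\|w_J\|_2=\|(Hw+\xi)_J\|_2\le\tfrac12\big(\|w_J\|_2+\|x_L\|_2\big)+\sqrt\ell\,\theta .$$
It follows that $\|w_J\|_1\le\sqrt\ell\,\|w_J\|_2\le\sqrt\ell\,\|x_L\|_2+2\ell\theta$. Using (6) again, and then (4) with $c_i\ge c_\ell$, we get
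$$\begin{aligned}\|\Psi^\top r_J-w\|_\infty&\le\mu\|w\|_1+\theta\\&\le\mu\big(\|c_{\ge i}\|_1+\sqrt\ell\,\|c_{\ge i}\|_2\big)+(1+2\ell\mu)\theta<\tfrac{1-\gamma}2c_i.\end{aligned}$$
Since $\|w\|_\infty\ge c_i$, the next selected index $k$ satisfies $|\langle\psi_k,r_J\rangle|>\frac{1+\gamma}2c_i$. Therefore $k\notin J$ and $|x_k|=|w_k|>\gamma c_i\ge\gamma c_\ell$. In particular $k\in I$, which completes the induction. □

*Proof of Lemma 1.* We may assume $\lambda>\log(2K)>1$, since otherwise the claim is trivial. As $\|\Psi\|\ge1$, condition (3) forces $K\ge e^2S$. Hence $\lambda>2$ and, again by (3),
$$\beta:=\frac{\|\Psi\|^2}{K-S}\le\frac1{16(e^2-1)\lambda S}.\tag{7}$$

Generate $I$ by drawing $i_1,\dots,i_S$ uniformly without replacement, and let $\Psi_t=(\psi_{i_1},\dots,\psi_{i_t})$. Let $u_t\in\mathbb R^S$ be $\Psi_{t-1}^\top\psi_{i_t}$ padded with zeros, with $u_1=0$. The $S\times S$ matrix $U_t=(u_1,\dots,u_t,0,\dots,0)$ is then the zero-padded strict upper triangle of $\Psi_t^\top\Psi_t$. Define
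$$X_t=16\lambda\begin{pmatrix}u_tu_t^\top&0\\0&\lambda\operatorname{diag}\big(H_{k,i_t}^2\big)_{k=1}^K\end{pmatrix},\qquad M_t=\sum_{s\le t}X_s,\qquad M_0=0 .$$
Call time $t$ *good* if $\|M_t\|\le\lambda$. At a good time the first block gives $\|U_t\|\le1/4$, and so the two blocks yield
$$\delta(\Psi_t)=\|U_t+U_t^\top\|\le\frac12\qquad\text{and}\qquad\max_k\sum_{s\le t}H_{k,i_s}^2\le\frac1{16\lambda}.\tag{8}$$

Fix $i_1,\dots,i_{t-1}$ such that time $t-1$ is good, and let $\mathbb E_t$ denote expectation over $i_t$. The second bound in (8), at time $t-1$ and with $k=i_t$, says that $16\lambda\|u_t\|_2^2\le1$. Since also $16\lambda^2\mu^2\le1$, we have $0\preceq X_t\preceq\mathbb I$.

Next, $i_t$ is uniform on more than $K-S$ indices, so
$$\mathbb E_t\,\psi_{i_t}\psi_{i_t}^\top\preceq\frac{\Psi\Psi^\top}{K-S}\preceq\beta\,\mathbb I .$$
This gives $\mathbb E_tH_{k,i_t}^2\le\mathbb E_t\langle\psi_k,\psi_{i_t}\rangle^2\le\beta$ for every $k$. It also gives $\mathbb E_t\,u_tu_t^\top\preceq\lambda\beta\,\mathbb I$, because $\|\Psi_{t-1}\|^2\le3/2<\lambda$ by (8). Hence $\mathbb E_tX_t\preceq16\lambda^2\beta\,\mathbb I$.

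By convexity, $e^{2a}\le1+(e^2-1)a$ on $[0,1]$, so (7) implies $\mathbb E_te^{2X_t}\preceq(1+\lambda/S)\mathbb I$. Now (2) gives
$$\mathbb E_t\operatorname{tr}e^{2M_t}\le\operatorname{tr}\big(e^{2M_{t-1}}\,\mathbb E_te^{2X_t}\big)\le(1+\lambda/S)\operatorname{tr}e^{2M_{t-1}}.\tag{9}$$

Let $\tau$ be the first time that is not good, or $S$ if there is none, and put $W_t=\operatorname{tr}e^{2M_{\min(t,\tau)}}$. The event $\{\tau\ge t\}$ is determined by $i_1,\dots,i_{t-1}$. On this event (9) applies, and off it $W_t=W_{t-1}$. Since $W_0=S+K$,
$$\mathbb EW_S\le(1+\lambda/S)^S(S+K)\le2Ke^{\lambda}.$$
If $\delta(\Psi_I)>1/2$, then time $S$ is not good by (8), so $\|M_\tau\|>\lambda$ and $W_S>e^{2\lambda}$. By Markov's inequality this has probability at most $2Ke^{-\lambda}$. □

**Remark 1.** In (9) we can apply (2) block by block. For the diagonal block it is an equality. For the other block, $A\succeq0$ and $B=b\,vv^\top$ with $b\ge0$ and $\|v\|_2=1$.

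To prove this case, expand $e^{A+B}$ into words in $A$ and $B$. A word with $a\ge1$ letters $A$ and $j\ge1$ letters $B$ has trace $b^j\prod_{r=1}^jv^\top A^{a_r}v$ for some $a_r\ge0$ with $\sum_ra_r=a$. Jensen's inequality in an eigenbasis of $A$ gives $v^\top A^{a_r}v\le(v^\top A^av)^{a_r/a}$. So the trace is at most $b^jv^\top A^av=\operatorname{tr}(A^aB^j)$. For $a=0$ or $j=0$ the word is $A^aB^j$ itself. Summing over all words,
$$\operatorname{tr}e^{A+B}\le\sum_{a,j\ge0}\frac{\operatorname{tr}(A^aB^j)}{a!\,j!}=\operatorname{tr}(e^Ae^B).$$

## IV. Comparison with earlier proofs

The main saving is in Lemma 1. With $216$ in place of $2$, this is the case of [6, Theorem 3.1] that [5] uses. Its proof in [6] requires:

- a reduction from uniform supports to independent selectors;
- a tail decoupling inequality, derived from the Hahn–Banach theorem and a fourth moment bound for Rademacher chaos;
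- three applications of the matrix Chernoff inequality of [11], which is proved there from Lieb's concavity theorem;
- a choice of two auxiliary thresholds to balance the three tails.

Here these steps are replaced by the bound $\|U+U^\top\|\le2\|U\|$ and the single recursion (9). The two blocks of $M_t$ are sequential versions of two of the three quantities controlled in [6]. The third, $\|H_I\|$, is not needed, because a good time already bounds $\|\Psi_t\|$.

The recovery argument is also shorter. In [5] the projection is expanded using $(\Psi_J^\top\Psi_J)^{-1}$, and its effect on signal, perturbation and noise is estimated term by term. We keep from [5] the tail bounds (1) and the comparison with the largest remaining coefficient, but identity (6) removes the inverse matrices and the separate estimates. For Thresholding, treating $H+\Psi^\top Z$ as one matrix gives the constant $4$ stated in [5], whereas the separate union bounds in the proof there give $6$.

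The individual techniques have earlier sources. Bounding a least squares error through the orthogonality of the residual is standard for greedy algorithms, see e.g. [12]. Iterating (2) to obtain tail bounds is due to Ahlswede and Winter [13], and martingale versions are in [14], [15]. Stopping a matrix process when the desired bound first fails, in order to control its increments, is used by Kyng and Sachdeva [16]. The triangular splitting is a classical way to treat scalar quadratic forms by martingales, see e.g. [17]. We are not aware of an earlier proof that combines these ideas for random subdictionaries.

## V. Discussion

We have derived the guarantees of [5], under the same hypotheses, from linear algebra, convexity and Markov's inequality. The level $1/2$ in Lemma 1 plays no special role. For $r\in(0,1)$, replacing $16$ by $4/r^2$ in its proof shows that $\mathbb P(\delta(\Psi_I)>r)\le2K^{1-n}$ whenever $\mu\le r/(2\lambda)$ and $\|\Psi\|^2\le r^2K/(4e^2\lambda S)$. The argument can therefore also be used in other average case analyses that rely on the conditioning of uniformly random subdictionaries.
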